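# Distribution-free error rate control for classification rules in hidden Markov mixture models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a finite mixture whose labels form a Markov chain. No label is observed, and the transition matrix and the class distributions are unknown and unrestricted. We construct a classification rule with abstention whose error rate among the classified observations is controlled at every sample size, uniformly over all such models with a given number of classes. Under the usual identifiability conditions, and with no smoothness assumption, its false negative rate converges to that of the optimal rule that knows the model. The construction calibrates an arbitrary classifier without labels. When the classifier has a smooth trade-off curve, calibration costs $O(\log^4 n)$ classifications out of $n$. For $s$-Hölder densities in dimension $d$, under a margin condition, the excess false negative rate is $n^{-2s/(2s+d)}$ up to logarithms. For $s\ge1$ a labelled training sample cannot improve this exponent. If the number of classes is unknown, the guarantee holds on the event that this number is not underestimated, and no unconditional guarantee is possible.

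## 1 Introduction

Let $X_1,\dots,X_n$ be observations from $P$ populations, with unobserved labels $Z_1,\dots,Z_n$. Given the labels, the observations are independent and $X_i$ has distribution $F_{Z_i}$. When the populations overlap, the Maximum A Posteriori (MAP) rule makes many errors. One may then prefer to classify only part of the sample, keeping the proportion of errors in that part below a level $\alpha$.

Mary-Huard et al. (2021) call this proportion the multiclass false discovery rate (MFDR). They find the rule that controls it with the smallest multiclass false negative rate (MFNR), for independent labels and a fully known model. Their simulations show that control can fail once the model is estimated or misspecified. They leave open the effects of estimation, of selecting $P$, and of dependent labels such as those of a hidden Markov model.

The available guarantees for estimated models are asymptotic. For parametric mixtures with independent labels, Marandon et al. (2022) prove that the plug-in rule is valid and optimal up to a remainder. This remainder depends on the true parameter and is of order $n^{-1/4}$ at best. For hidden Markov models with two states, asymptotic control and optimality are due to Sun and Cai (2009) in the parametric case and to Abraham et al. (2022) in the nonparametric case. Perrot-Dockès et al. (2021) study plug-in and bootstrap post hoc bounds, and Gassiat et al. (2023) study the clustering risk without abstention. Guarantees that hold for arbitrary class distributions, such as that of Geifman and El-Yaniv (2017), rely on a labelled calibration sample.

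We show that Markov dependence can replace this labelled sample. The main results are the following.

- The error rate can be controlled at every $n$, with no assumption on the class distributions, the transition matrix or the initial law (Theorem 1).
- Calibrating a classifier with a smooth trade-off curve costs $O(\log^4 n)$ classifications (Theorem 2). Subtracting a confidence margin would cost about $\sqrt n$.
- The rule is asymptotically optimal under the usual identifiability conditions (Theorem 3). For smooth densities, its rate cannot be improved by giving it labels (Theorem 4).

The construction starts from a known fact: the past, the present and the future are independent given the current label. This underlies the identifiability results of Allman et al. (2009), Gassiat et al. (2016) and Alexandrovich et al. (2016), and the spectral estimators of Chang (1996) and Anandkumar et al. (2012). Steinhardt and Liang (2016) use such conditionally independent views to estimate a risk without labels, for losses that decompose over the views. The loss of a rule with abstention does not decompose. We handle arbitrary losses by splicing the past of one position to the future of another. This yields labelled examples with signed weights, like those used for noisy labels by Natarajan et al. (2013). A one-step correction reduces their bias to nearly $1/n$. Finally, the threshold is readjusted on batches of decreasing size, an idea related to re-solving in revenue management (Jasin and Kumar, 2012).

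Section 2 defines the error rates and the optimal rule. Section 3 presents the new rule and its guarantees. Section 4 applies them to plug-in classifiers, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Definitions

### 2.1 Models and classification rules

The observation space $\mathcal X$ is a standard Borel space with at least two points. We write $\mathcal H_P$ for the set of all models in which $(Z_i)$ is a homogeneous Markov chain on $\{1,\dots,P\}$. The initial law, the transition matrix $Q$ and the distributions $F_1,\dots,F_P$ are arbitrary.

**Definition 2.1.** A model is *regular* if $Q$ is irreducible, aperiodic and invertible, and $F_1,\dots,F_P$ are distinct.

These are the identifiability conditions of Alexandrovich et al. (2016). We need them for optimality, but not for error control.

A rule $\psi=(\psi_1,\dots,\psi_n)$ is a possibly randomized function of the sample, and $\psi_i=0$ means that observation $i$ is not classified. An unsupervised rule numbers its classes arbitrarily. As in Marandon et al. (2022), it is therefore evaluated after a *naming*. This is a permutation of the class numbers that may depend on the model and on the observations, but not on the labels.

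### 2.2 Error rates

The classes of interest are $1,\dots,K$, with $K\le P$.

**Definition 2.2.** Let $R=\#\{i:\psi_i\ne0\}$ and $V=\#\{i:\psi_i\notin\{0,Z_i\}\}$. With the convention $0/0=0$,
$$
\mathrm{MFDR}=\frac{\mathbb EV}{\mathbb ER},\qquad
\mathrm{FDR}=\mathbb E\Big[\frac VR\Big],\qquad
\mathrm{MFNR}=\frac1n\sum_{i=1}^n\mathbb P(Z_i\le K,\ \psi_i=0).
$$

### 2.3 Optimal classification rules

In all statements about the MFNR, the model is regular and stationary, and the process is extended to $\mathbb Z$. Put
$$\tau_p=\mathbb P(Z_0=p\mid (X_i)_{i\in\mathbb Z}),\qquad \tau^*=\max_{k\le K}\tau_k .$$
A *decision* $\varphi$ is a randomized function of $(X_i)_{i\in\mathbb Z}$ that either classifies position $0$ or abstains. Define
$$
\ell(k,z)=1_{k\ne0}\,(1_{k\ne z}-\alpha),\qquad
c(\varphi)=\mathbb E\,\ell(\varphi,Z_0),\qquad
r(\varphi)=\mathbb P(Z_0\le K,\ \varphi=0).
$$
The optimal trade-off curve is
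$$
\Phi(x)=\inf\{r(\varphi):\ \varphi\text{ takes values in }\{0,\dots,K\},\ c(\varphi)\le x\},
$$
and we write $\mathrm{MFNR}^*=\Phi(0)$.

Reading a rule at a uniformly chosen position gives a decision with $c=\mathbb E(V-\alpha R)/n$ and $r=\mathrm{MFNR}$. So any rule that reports only classes of interest and has $\mathrm{MFDR}\le\alpha$ satisfies $\mathrm{MFNR}\ge\mathrm{MFNR}^*$, even if it knows the model.

The smallest value of $c$ over these decisions is $-c_*$, where $c_*=\mathbb E(\tau^*-1+\alpha)_+$. We call $\alpha$ *feasible* if $c_*>0$. The function $\Phi$ is convex and nonincreasing, so it is continuous at $0$ when $\alpha$ is feasible. A feasible level is *smooth* if there are $\lambda,C\ge0$ such that $\Phi(x)\le\Phi(0)-\lambda x+Cx^2$ near $0$.

**Proposition 1.** If $K=P$, Lebesgue-almost every feasible level is smooth.

The proof is in Appendix A.

## 3 Error rate control without labels

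### 3.1 What cannot be guaranteed

Three obstructions determine the form of the results.

**Proposition 2.** Let $P\ge2$ and $\alpha<1/2$.

1. If a rule has $\mathbb P(R>0)>0$ in some model of $\mathcal H_P$, then in some model of $\mathcal H_P$ its MFDR is at least $1/2$ for every naming.
2. Suppose that in every model of $\mathcal H_P$ a rule satisfies $\mathbb EV\le\alpha\mathbb ER+\delta$ for some naming. Then $\mathbb ER\le\delta/(1/2-\alpha)$ whenever the labels are i.i.d.
3. If the same guarantee holds over $\mathcal H_{2P}$, or only over its regular models, then $\mathbb ER\le\delta/(1/2-\alpha)$ in every model of $\mathcal H_P$.

The proof is in Appendix A. Thus MFDR control must exempt the models in which the rule almost never classifies anything. Dependence is necessary for any power. Undetected classes cannot be covered by the guarantee.

### 3.2 Labelled examples from unlabelled data

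Fix a radius $w$. The *window* at position $i$ is $W_i=(X_i^-,X_i,X_i^+)$, where $X_i^\pm=(X_{i\pm1},\dots,X_{i\pm w})$. Let $W=(X^-,X,X^+)$ be a stationary window whose central label $Z$ has law $\pi$. Take bounded functions $a,b$ with values in $\mathbb R^P$ and a bounded real function $g$. For $\zeta\in\mathbb C$, set
$$
T(\zeta)=\mathbb E\big[(\zeta-g(X))\,a(X^-)\,b(X^+)^\top\big].
$$
Let $A$ and $B$ have rows $\mathbb E[a(X^-)^\top\mid Z=z]$ and $\mathbb E[b(X^+)^\top\mid Z=z]$, and let $\gamma_z=\int g\,dF_z$. Conditional independence gives
$$
T(\zeta)=A^\top\operatorname{diag}\big(\pi_z(\zeta-\gamma_z)\big)B. \tag{1}
$$

Suppose that $A$ and $B$ are invertible, $\pi>0$, and the $\gamma_z$ are distinct. The residue $\Pi_z$ of $T^{-1}$ at $\gamma_z$ is determined by the law of the observations. By (1), the only nonzero entry of $B\Pi_zA^\top$ is $1/\pi_z$, at position $(z,z)$. If $W'$ is an independent copy of $W$, then for every bounded $f$,
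$$
\mathbb E\big[b(X^+)^\top\Pi_z\,a(X'^-)\;f(X^-,X,X'^+)\big]=\mathbb E\big[f(W)1_{Z=z}\big]. \tag{2}
$$
Indeed, given $Z=y$ and $Z'=y'$, the weight is independent of the spliced window $(X^-,X,X'^+)$ and has mean $(B\Pi_zA^\top)_{yy'}$. Only $y=y'=z$ contributes. This case has probability $\pi_z^2$, and the spliced window then has the law of $W$ given $Z=z$.

The left side of (2) involves no label. The right side gives the error rate of any decision based on a window.

### 3.3 The rule

Fix a countable algebra generating the $\sigma$-field of $\mathcal X$. Let $g_1,g_2,\dots$ list its simple functions with rational values in $[0,1]$. Let $a_1,a_2,\dots$ list the indicators of the associated cylinders of $\mathcal X^{\mathbb N}$, in such a way that $a_j$ depends only on the first $j$ coordinates. For $n\ge3$ put
$$
\kappa=\lceil(\log n)^{1/13}\rceil,\quad L=\lceil10\log n\rceil,\quad w=\kappa L,\quad
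\Gamma=9\kappa^5,\quad e(t)=\Gamma\sqrt{2L/t}.
$$
Let $m_*$ be the smallest power of two that is at least $1500\kappa^{12}L$. The positive multiples of $4w$ are called *sites*. Matrix norms are spectral norms.

**Step 1 (number of classes).** Consider $p\le\kappa$, two vectors $a,b$ of $p$ functions among $a_1,\dots,a_\kappa$, and a function $g$ among $g_1,\dots,g_\kappa$. With $\widehat{\mathbb E}$ denoting the average over the first $m_*$ sites, let $\widehat T$ be the empirical version of $T$, and set
$$
\widehat M=\widehat{\mathbb E}\,a(X_i^-)b(X_i^+)^\top,\qquad
\widehat C=\widehat{\mathbb E}\,a(X_i^-)b(X_{i+\kappa}^+)^\top-\widehat{\mathbb E}a(X_i^-)\;\widehat{\mathbb E}b(X_i^+)^\top .
$$
Accept $(a,b,g)$ if both conditions below hold.

- $\|\widehat M^{-1}\|\le\kappa$ and $\|\widehat C\|\le1/(10\kappa^4)$.
- There are disjoint closed discs $D_1,\dots,D_p$, each containing exactly one zero of $\det\widehat T$ counted with multiplicity, such that $\|\widehat T^{-1}\|\le\kappa$ on their boundaries. Their centres and radii are multiples of $1/\kappa$ in $[0,1]$.

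Let $\widehat P$ be the largest accepted $p$, or $0$ if there is none. Keep one corresponding triple and its discs, numbered from left to right. The naming used in all our results orders the true classes by increasing $\gamma_z$.

**Step 2 (splitting).** Discard the positions up to $4w(m_*+1)$ and cut the rest into two intervals of equal length, up to one. Steps 3 to 5 are run twice, so that each interval serves once for training and once as the target. Cut the training interval in half. Choose $10m$ sites whose windows lie in its second half, at distance at least $w$ from its first half. Here $m$ is the largest possible power of two. Nothing is classified if $\widehat P=0$, or if the sample is too short to give $m\ge2m_*$.

**Step 3 (synthetic examples).** Let $\widetilde T$ be the empirical version of $T$ on $m$ of these sites. Leave the target unclassified unless $\|\widetilde T^{-1}\|\le2\kappa$ on every $\partial D_z$. Group the other windows into $3m$ triples $(W,W',W'')$. Each triple gives an *example*, made of the spliced window $W^s=(X^-,X,X'^+)$ and the real weights
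$$
\omega_z=b(X^+)^\top\left[\frac1{2\pi\mathrm i}\oint_{\partial D_z}\Big(2\widetilde T^{-1}-(\zeta-g(X''))\,\widetilde T^{-1}a(X''^-)b(X''^+)^\top\widetilde T^{-1}\Big)d\zeta\right]a(X'^-).
$$
The *loss* of a decision $\varphi$ on this example is $\sum_z\omega_z\,\ell(\varphi(W^s),z)$, averaged over any randomization of $\varphi$.

**Step 4 (learning).** An arbitrary *learner* receives the output of Step 1, the first half of the training interval and $m$ examples. It returns decisions $\varphi_u$, for $u\in\{0,1/n,\dots,1\}$. These are functions of the window with values in $\{0,\dots,\widehat P\}$, and $\varphi_1$ never abstains. Randomizing linearly between consecutive decisions gives a *path* $(\varphi_u)_{u\in[0,1]}$.

**Step 5 (calibration).** Let $\widehat c(u)$ be the average loss of $\varphi_u$ on $m$ new examples. Leave the target unclassified if $\widehat c(0)>-1/\kappa$. Otherwise set $S_0=0$ and $m_j=m/2^j$. For $j=1,\dots,J$, where $m_J=m_*$:

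1. Put $x_j=-S_{j-1}/m_j$.
2. Let $u_j$ be the largest $u$ with $\widehat c(u)\le x_j$, or $0$ if there is none.
3. Let $S_j$ be $S_{j-1}$ plus the total loss of $\varphi_{u_j}$ on $m_j$ new examples.

The final decision $\bar\varphi$ equals $\varphi_{u_j}$ with probability $m_j/m$, and $\varphi_0$ with the remaining probability $m_*/m$. Apply it, with independent randomizations, at each target position more than $2w$ away from the ends of the target.

This defines the rule $\psi$. A more cautious rule $\psi'$ is obtained by replacing $\bar\varphi$ with $\varphi_u$, for the largest $u$ such that $\widehat c(u)\le-3e(m)$.

### 3.4 Control of the error rate

**Theorem 1.** Take any $n\ge3$, any $\alpha\in(0,1)$, any learner, any $P$ and any model in $\mathcal H_P$. Let $\mathcal E=\{\widehat P\ge P\}$. The rule $\psi$ satisfies
$$
\mathbb E\big[(V-\alpha R)1_{\mathcal E}\big]\le n^{-3}-\mathbb P(\mathcal E,\ R>0),
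$$
and the rule $\psi'$ satisfies
$$
\mathbb P(\mathcal E,\ R>0,\ V>\alpha R-1)\le n^{-3}.
$$
Both bounds remain true if $P$ is known and Step 1 is restricted to $p=P$.

The proof is in Appendix B. When $P$ is known, $R=0$ outside $\mathcal E$. The following then hold in **every** model of $\mathcal H_P$:

- $\mathrm{MFDR}(\psi)\le\alpha$, unless $\psi$ classifies nothing with probability greater than $1-n^{-3}$;
- $\mathrm{FDR}(\psi')\le\alpha$ for all $\alpha\ge1/n$.

By Proposition 2, neither the exception in the first statement nor the event $\mathcal E$ can be removed.

### 3.5 The cost of calibration

**Theorem 2.** In a regular stationary model, $\mathbb P(\widehat P\ne P)=O(n^{-5})$. Let $x_0>0$, $\lambda\ge0$, $C_0\ge0$ and $q\in\{1,2\}$ be constants, and let $r_n,\delta_n\ge0$. Suppose that in each run, with probability at least $1-\delta_n$, the path satisfies $c(\varphi_0)\le-x_0$, $c(\varphi_1)\ge x_0$ and
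$$
r(\varphi_u)\le r_n-\lambda c(\varphi_u)+C_0|c(\varphi_u)|^q\quad\text{whenever }|c(\varphi_u)|\le x_0. \tag{3}
$$
Then
$$
\mathrm{MFNR}(\psi)\le r_n+\delta_n+O\big((\log^4n/n)^{q/2}\big).
$$
The same bound holds for $\psi'$, with remainder $O(\log^2n/\sqrt n)$.

The proof is in Appendix C. If the path has a twice differentiable trade-off curve, then (3) holds with $q=2$, and $r_n$ is the MFNR obtained by calibrating it with unlimited labelled data. The learner does not have to be consistent. It may, for instance, fit a Gaussian model to data that are not Gaussian.

## 4 Applications

### 4.1 Plug-in learners

Let $\widehat\tau$ be an estimate of $\tau$, computed from the window. For $u\in\{0,1/n,\dots,1\}$, the *plug-in path* reports $\arg\max_{k\le K}\widehat\tau_k$ when
$$
u\sum_{k\le K}\widehat\tau_k+(1-u)\Big(\max_{k\le K}\widehat\tau_k-1+\alpha\Big)\ge0,
$$
and abstains otherwise. These are the regions of Mary-Huard et al. (2021). They run from the thresholded rule at $u=0$ to the MAP rule at $u=1$.

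If $K<P$, we assume that the learner recognizes the classes of interest with probability $1-O(1/n)$. For example, they may be the $K$ classes in which a given bounded statistic has the strictly largest means. These means can be estimated from the synthetic examples.

For $1\le k\le K$, put
$$
\Lambda_u(0)=u\sum_{k\le K}\tau_k,\qquad \Lambda_u(k)=(1-u)(1-\alpha-\tau_k).
$$
Let $G_u$ be the gap between the two smallest of these $K+1$ numbers. The *margin condition*, of the kind used by Audibert and Tsybakov (2007), is that $\mathbb P(G_u\le t)=O(t)$ uniformly for $u$ in compact subsets of $(0,1)$.

**Theorem 3.** Consider a regular stationary model and a feasible level $\alpha$. The number $P$ need not be known.

(a) There is a histogram learner, not depending on the model, for which $\psi$ and $\psi'$ both satisfy $\limsup_n\mathrm{MFNR}\le\mathrm{MFNR}^*$. Moreover, $\mathrm{MFDR}(\psi)\le\alpha$ for all large $n$.

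Now assume also that $\alpha$ is smooth, that $\mathrm{MFNR}^*>0$, and that the margin condition holds.

(b) Let $\varepsilon_n\to0$. Suppose that, with probability $1-O(1/n)$, the learned function satisfies $\mathbb P(\|\widehat\tau-\tau\|_1>\varepsilon_n)\le\varepsilon_n^2$ on an independent trajectory. Then
$$
\mathrm{MFNR}(\psi)\le\mathrm{MFNR}^*+O(\varepsilon_n^2+\log^4n/n).
$$

(c) Let $\mathcal X$ be a finite disjoint union of unit cubes of $\mathbb R^d$, and let $Q$ have positive entries. Suppose that the class densities are linearly independent, bounded away from zero and $s$-Hölder on each cube. Then a learner that knows $s$ achieves
$$
\mathrm{MFNR}(\psi)\le\mathrm{MFNR}^*+O\big((\log^4n/n)^{2s/(2s+d)}\big).
$$

The proof is in Appendix D. By (b), an estimate with parametric accuracy gives an excess MFNR of order $1/n$ up to logarithms. Theorem 1 still applies if the parametric model is wrong.

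### 4.2 Comparison with supervised rules

**Theorem 4.** Let $s\ge1$, $d\ge1$ and $P=K=2$. There are a level $\alpha$, a constant $c_0>0$ and, for each large $n$, a finite family of models with the following properties.

- All the models satisfy the assumptions of Theorem 3(c). The matrix $Q$ and the law of $\tau$ are the same for all models and all $n$. The densities lie in $[1/2,3/2]$ and have uniformly bounded Hölder norms.
- Any rule with $\mathrm{MFDR}\le\alpha$ throughout the family has $\mathrm{MFNR}\ge\mathrm{MFNR}^*+c_0n^{-2s/(2s+d)}$ in one of the models. This remains true if the rule also receives an independent, fully labelled trajectory of length $n$.

The proof is in Appendix E.

## 5 Discussion

With independent labels, a rule that is valid for all class distributions can classify almost nothing. With Markov labels, such a rule can match the optimal rule that knows the model. Mary-Huard et al. (2021) used the agreement between neighbouring probes as an informal check of their classification. Identity (2) shows that, in a regular hidden Markov model, the neighbours determine the error rate exactly.

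The results are theoretical. The constants in Section 3.3 are worst-case bounds chosen to keep the proofs short, and with these values the rule abstains at realistic sample sizes. A practical version would need data-dependent bounds in place of $\Gamma$ and $m_*$. We have not run numerical experiments.

Two questions remain open. The first is whether the FDR, like the MFDR, can be controlled at a polylogarithmic cost. The second is whether splicing extends to block models for networks, where conditional independence of the neighbourhoods is only approximate.

## Appendix A: Proofs of Propositions 1 and 2

*Proposition 1.* Let $t(\alpha)$ be the largest probability of classifying among decisions with $c\le0$ at level $\alpha$. It is attained, by weak-* compactness of the set of randomized decisions. Since $K=P$, we have $\Phi(0)=1-t(\alpha)$.

Mix optimal decisions at levels $\alpha_1$ and $\alpha_2$, with weights proportional to $\theta/t(\alpha_1)$ and $(1-\theta)/t(\alpha_2)$. The mixture is valid at level $\theta\alpha_1+(1-\theta)\alpha_2$. It classifies with probability $[\theta/t(\alpha_1)+(1-\theta)/t(\alpha_2)]^{-1}$. Hence $1/t$ is convex on the open interval of feasible levels, and $t$ has a second-order expansion at almost every such level.

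Fix such an $\alpha$. For small $x$, the equation $h\,t(\alpha+h)=x$ has a solution $h=x/t(\alpha)+O(x^2)$. The optimal decision at level $\alpha+h$ has $c\le x$ at level $\alpha$. Therefore
$$\Phi(x)\le1-t(\alpha+h)=\Phi(0)-\frac{t'(\alpha)}{t(\alpha)}\,x+O(x^2),$$
with $t'(\alpha)\ge0$. ∎

*Proposition 2.* Suppose that the labels are i.i.d. uniform and that all class distributions equal some $F$. Then the labels are independent of the data, so $\mathbb EV\ge\mathbb ER/2$ for every naming.

For claim 1, take $F=P^{-1}\sum_pF_p$. The original law of the sample is absolutely continuous with respect to $F^{\otimes n}$, so $\mathbb ER>0$. For claim 2, take for $F$ the marginal law of $X_1$, which leaves the law of the sample unchanged.

For claim 3, split each state in two by tossing an independent fair coin at each position. The law of the sample is unchanged, and again $\mathbb EV\ge\mathbb ER/2$ for every naming. For fixed $n$, the joint law of labels and observations is a total variation limit of regular models, so a guarantee for regular models suffices. ∎

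## Appendix B: Proof of Theorem 1

We may assume that $m\ge2m_*$, so that $n>1500\kappa^{12}$. Note that $\kappa\ge2$ and
$$
\eta:=\sqrt{L/(2m_*)}\le\frac1{50\kappa^6},\qquad 3e(m_*)\le\frac1\kappa. \tag{4}
$$
We use the Azuma–Hoeffding inequality in the following form. Take $t$ adapted variables with values in an interval of length $l$. Their average differs from the average of their conditional means by more than $l\sqrt{L/(2t)}$ with probability at most $2n^{-10}$.

### B.1 What Step 1 certifies

Call $Q$ *mixing* if any two rows of $Q^\kappa$ are at total variation distance at most $1/2$.

**Lemma 1.** With probability at least $1-n^{-8}$, we have $\widehat P\le P$, with equality only if $Q$ is mixing.

*Proof.* At each site, condition on all labels and observations up to the end of the previous window. Outside an event of probability $n^{-8}$, every scalar average in Step 1 is within $\eta$ of the average of its conditional means.

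Consider an accepted triple of dimension $p$. Let $\bar A$ be the $p\times P$ matrix whose column $z$ is the average of the conditional means of $a(X_i^-)1_{Z_i=z}$. The $P\times p$ matrix $B$ of Section 3.2 does not depend on the initial law. By the Markov property, with $\widehat b=\widehat{\mathbb E}\,b(X_i^+)$,
$$
\|\widehat M-\bar AB\|\le\kappa\eta,\qquad
\|\widehat C-\bar A(Q^\kappa B-\mathbf 1\widehat b^\top)\|\le2\kappa\eta .
$$
Thus $\bar AB$ is invertible and $\|(\bar AB)^{-1}\|\le2\kappa$. This forces $p\le P$.

If $p=P$, then $\|\bar A\|\le\sqrt\kappa$ and $\|B\|\le\kappa$. Hence $\|\bar A^{-1}\|\le2\kappa^2$ and $\|B^{-1}\|\le2\kappa^{3/2}$, and
$$
\|Q^\kappa-\mathbf 1\widehat b^\top B^{-1}\|\le4\kappa^{7/2}\Big(\frac1{10\kappa^4}+2\kappa\eta\Big)\le\frac1{2\sqrt\kappa}.
$$
All rows of $Q^\kappa$ are then within $\ell^1$ distance $1/2$ of a common vector. So $Q$ is mixing. ∎

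If $Q$ is not mixing, then $\mathbb P(\mathcal E)\le n^{-8}$ and the theorem follows. Assume from now on that $Q$ is mixing. It has a unique stationary law $\pi$. For $t\ge w$, each row of $Q^t$ is within $2^{-L}$ of $\pi$ in total variation.

Consider one run. It involves the following blocks: the windows of Step 1, the first half of the training interval, the $10m$ training windows, and the union of the target windows. They are at distance at least $w$ from each other and from position $1$. By successive couplings they can be replaced with **independent stationary blocks**, labels included, except on an event of probability $n2^{-L}\le n^{-5}$. We work with these blocks below.

### B.2 Bias of the synthetic examples

Put $\beta=36\kappa^7L/m$. The definition of $m_*$ gives $\beta\le e(m)/100$ and $m\beta\le m_*/(500\kappa)$.

**Lemma 2.** Outside an event of probability $n^{-8}$, the equality $\widehat P=P$ implies the following. The disc $D_z$ contains $\gamma_z$, and Step 3 does not stop. Given Step 1 and $\widetilde T$, the examples are i.i.d. and satisfy $\sum_z|\omega_z|\le\Gamma$. For every $f$ with $|f|\le1$,
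$$
\Big|\mathbb E\sum_z\omega_zf(W^s,z)-\mathbb Ef(W,Z)\Big|\le\beta. \tag{5}
$$

*Proof.* On the circles $\partial D_z$ we have $|\zeta|\le2$ and $|\zeta-g|\le2$. Apply Hoeffding's inequality to the coefficients of $T$, for all choices of functions in Step 1. Outside the stated event, on the circles,
$$
\|\widehat T-T\|\le3\kappa\eta,\qquad
\|\widetilde T-T\|\le3\kappa\sqrt{L/(2m)}\le3\kappa\eta .
$$
Since $6\kappa\eta\le1/(2\kappa)$, both $T^{-1}$ and $\widetilde T^{-1}$ have norm at most $2\kappa$ there. Every convex combination of $\widehat T$ and $T$ is also invertible there. By the argument principle, each disc contains exactly one zero of $\det T$. By (1), $A$ and $B$ are invertible, $\pi>0$ and $\gamma_z\in D_z$. So (2) applies.

The bracketed matrix in the definition of $\omega_z$ has norm at most $4\kappa+8\kappa^3\le9\kappa^3$. Since $\|a\|\,\|b\|\le\kappa$ and $P\le\kappa$, we get $\sum_z|\omega_z|\le\Gamma$.

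The mean of the integrand over $W''$ is $2\widetilde T^{-1}-\widetilde T^{-1}T\widetilde T^{-1}$. We have the identity
$$
T^{-1}-\big(2\widetilde T^{-1}-\widetilde T^{-1}T\widetilde T^{-1}\big)
=\widetilde T^{-1}(\widetilde T-T)\,T^{-1}(\widetilde T-T)\,\widetilde T^{-1}.
$$
The right side has norm at most $36\kappa^5L/m$. So the mean of the bracket is within this distance of $\Pi_z$. The bracket is independent of $(W,W')$. Multiplying by $\|a\|\,\|b\|$, using (2) and summing over $z$ gives (5). ∎

### B.3 Calibration

Let $c^s(u)$ be the mean loss of $\varphi_u$ on a new example. By (5), $|c^s(u)-c(\varphi_u)|\le\beta$. Outside a further event of probability $n^{-8}$, we have $|\widehat c-c^s|\le e(m)$ at all $n+1$ nodes, and hence on $[0,1]$.

Condition on everything computed up to and including $\widehat c$. Suppose that no exceptional event has occurred, that $\widehat P=P$, and that $\widehat c(0)\le-1/\kappa$. By (4) and $m\ge2m_*$,
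$$
c(\varphi_0)\le-\frac3{4\kappa}. \tag{6}
$$
Each $u_j$ is chosen before its batch is seen. Therefore $\mathbb ES_J=\mathbb E\sum_jm_jc^s(u_j)$, and
$$
\Big|\mathbb E\sum_jm_jc(\varphi_{u_j})-\mathbb ES_J\Big|\le m\beta. \tag{7}
$$

With probability at least $1-n^{-8}$, the average loss on each batch $j$ is within $e(m_j)$ of $c^s(u_j)$. Since $S_{j-1}=-m_jx_j$, this gives
$$
\big|S_j-m_j(\widehat c(u_j)-x_j)\big|\le2m_je(m_j). \tag{8}
$$
On this event, for all $j$,
$$
x_j\ge-3e(m_j)\qquad\text{and}\qquad S_j\le2m_je(m_j). \tag{9}
$$
To see this, note that $x_1=0$. If the first inequality holds at $j$, then $x_j\ge-1/\kappa\ge\widehat c(0)$, so $\widehat c(u_j)\le x_j$. Now (8) gives the second inequality. In turn, $x_{j+1}\ge-4e(m_j)\ge-3e(m_{j+1})$.

We always have $|S_J|\le\Gamma m\le n^2$. So (4) and (9) yield $\mathbb ES_J\le2m_*/(3\kappa)+1$. Together with (6) and (7),
$$
m\,\mathbb Ec(\bar\varphi)\le\Big(\frac23+\frac1{500}-\frac34\Big)\frac{m_*}\kappa+1\le-1 .
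$$

The target is stationary and independent of the training blocks, and $\bar\varphi$ is applied to at least $m$ of its positions. Its conditional expected contribution to $V-\alpha R$ is thus at most $-1$. A run that stops contributes $0$, and $R>0$ requires that at least one run does not stop. Over both runs, the exceptional events and the coupling add at most $10n^{-4}\le n^{-3}$. This proves the first inequality of the theorem.

The decision used by $\psi'$ satisfies $c\le-3e(m)+e(m)+\beta\le-1.9\,e(m)$. Split the target positions into residue classes modulo $4w$. Each class has at least $m$ members. Its windows can be coupled with independent ones, and the coupling errors add up to at most $n2^{-L}$ over all classes. By Hoeffding's inequality, outside an event of probability $2n^{-5}$, the average of $\ell$ on every class is at most $-e(m)$. So a run that does not stop contributes at most $-m\,e(m)\le-1$ to $V-\alpha R$. Adding up the exceptional probabilities proves the second inequality.

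The argument applies to any accepted triple, so it also covers the search restricted to $p=P$. ∎

## Appendix C: Proof of Theorem 2

*Step 1 finds $P$.* Since the $F_z$ are distinct, some listed function $g$ has distinct means $\gamma_z$. Let $\mathcal N$ be the space of row vectors $v$ such that
$$\sum_zv_z\operatorname{Law}(X_0,X_1,\dots\mid Z_0=z)=0 .$$
Integrating out $X_0$ gives $\mathcal NQ\subset\mathcal N$. As $Q$ is invertible, $\mathcal NQ=\mathcal N$. Integrating against $g(X_0)$ gives $\mathcal N\operatorname{diag}(\gamma)Q\subset\mathcal N$. Thus $\mathcal N$ is invariant under $\operatorname{diag}(\gamma)$, so it is spanned by coordinate vectors. It contains none, because a probability measure is nonzero. Hence $\mathcal N=\{0\}$.

Since $Q$ is invertible, the $P$ conditional laws of $(X_1,X_2,\dots)$ given $Z_0$ are linearly independent as well. The same argument applies to the reversed chain. So there is a fixed triple $(a,b,g)$ with $A$ and $B$ invertible.

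For this triple, the population version of $\widehat C$ decays exponentially in $\kappa$, and the sampling error is at most $3\kappa\eta$. The population version of $\widehat M$ is invertible. Also, $T^{-1}$ is bounded on circles centred near the $\gamma_z$, with radius about a third of their minimal spacing. For large $n$, the matrix $Q$ is mixing and the triple is accepted with probability $1-O(n^{-5})$. With Lemma 1, this gives $\mathbb P(\widehat P\ne P)=O(n^{-5})$.

*The MFNR.* Work conditionally as in B.3, on the event that the path satisfies the hypotheses. For large $n$, we have $\widehat c(0)\le-1/\kappa$ and $\widehat c(1)>1/\kappa$. By continuity, $\widehat c(u_j)=x_j$ whenever $|x_j|\le1/\kappa$. On the event (8), the induction giving (9) is therefore two-sided:
$$
|x_j|\le3e(m_j),\qquad |S_j|\le2m_je(m_j),\qquad |c(\varphi_{u_j})|\le5e(m_j)\le x_0 .
$$
By (7), $\mathbb E\sum_jm_jc(\varphi_{u_j})\ge-m_*$. Averaging (3) over the mixture gives
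$$
\mathbb Er(\bar\varphi)\le r_n+(1+\lambda)\frac{m_*}m+\frac{C_0}m\sum_jm_j\big(5e(m_j)\big)^q+O(n^{-8}).
$$

We have $m\asymp n/(\kappa L)$ and $J=O(L)$. For $q=2$, the term containing the sum is $O(\Gamma^2LJ/m)=O(\log^4n/n)$. For $q=1$, it is $O(e(m))=O(\log^2n/\sqrt n)$. Both $m_*/m$ and the fraction of discarded positions are $O(\kappa^{13}L^2/n)$. The excluded events add at most $\delta_n+O(n^{-5})$.

For $\psi'$, the chosen decision has $|c|\le5e(m)$, and (3) applies directly. ∎

## Appendix D: Proof of Theorem 3

For any decision with values in $\{0,\dots,K\}$, we have $u\,r(\varphi)+(1-u)c(\varphi)=\mathbb E\Lambda_u(\varphi)$. Put
$$\Delta(u)=\mathbb E\Lambda_u(\varphi_u)-\mathbb E\min_k\Lambda_u(k).$$
At a node, $\varphi_u$ minimizes the estimated version of $\Lambda_u$. Its pointwise excess is at most $2\|\widehat\tau-\tau\|_1$, and it vanishes if $G_u>2\|\widehat\tau-\tau\|_1$. Interpolation between nodes adds at most $4/n$. In particular,
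$$
\sup_u\Delta(u)\le2\,\mathbb E\|\widehat\tau-\tau\|_1+4/n. \tag{10}
$$

Suppose that this bound is at most $c_*/4$. Comparison with a decision for which $c=-c_*$ gives
$$(1-u)\big(c(\varphi_u)+c_*\big)\le u+c_*/4 .$$
So $c(\varphi_0)\le-3c_*/4$, and $u\ge c_*/6$ whenever $c(\varphi_u)\ge-c_*/2$. Comparison with all decisions for which $c\le c(\varphi_u)$ then gives
$$
r(\varphi_u)\le\Phi(c(\varphi_u))+6\Delta(u)/c_*\qquad\text{whenever }c(\varphi_u)\ge-c_*/2. \tag{11}
$$

*(a)* Take increasing finite partitions that generate the $\sigma$-field of $\mathcal X^{\mathbb Z}$. Let the $n$-th depend only on the window and have at most $n^{1/4}$ cells. For each cell $U$, estimate $\mathbb P(W\in U,Z=z)$ by the positive part of the average of $\omega_z1_{W^s\in U}$. Normalize over $z$ to get $\widehat\tau$, choosing it arbitrarily where all estimates vanish.

By Lemma 2, all these estimates are accurate to within $2e(m)$ with probability $1-O(n^{-5})$. On that event, $\widehat\tau$ is within $4Pn^{1/4}e(m)\to0$, in $L^1$, of the posterior given the cell. That posterior tends to $\tau$ by martingale convergence. Hence (10) tends to $0$.

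By (9), each $u_j$ either equals $1$, in which case $r=0$, or satisfies $c(\varphi_{u_j})\ge-2/\kappa$. The same is true of the decision used by $\psi'$. By (11), all these decisions have $r\le\Phi(-2/\kappa)+o(1)=\Phi(0)+o(1)$. The weight $m_*/m$ and the discarded fraction tend to $0$. This proves the claim on the MFNR.

Feasibility implies $\Phi(0)<\mathbb P(Z_0\le K)$, so $\mathbb P(R>0)$ stays bounded away from $0$. Theorem 1 and $\mathbb P(\widehat P\ne P)=O(n^{-5})$ then give $\mathbb E(V-\alpha R)<0$ for large $n$.

*(b)* Choose $0<x_0\le c_*/2$ such that $\Phi(x_0)>0$ and the smoothness bound holds on $[-x_0,x_0]$. Since $r(\varphi_1)=0$, we have $c(\varphi_1)>x_0$. If $|c(\varphi_u)|\le x_0$, comparison with the MAP decision gives
$$u\,\Phi(x_0)\le2(1-u)+\Delta(u).$$
As (10) tends to $0$, all such $u$ lie in a fixed compact subset of $(0,1)$. At nodes in a slightly larger compact subset, the margin condition gives
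$$
\Delta(u)\le2\varepsilon_n\,\mathbb P(G_u\le2\varepsilon_n)+4\varepsilon_n^2=O(\varepsilon_n^2).
$$
By (11), condition (3) holds with $q=2$ and $r_n=\Phi(0)+O(\varepsilon_n^2+1/n)$. Apply Theorem 2.

*(c)* Let $f_z$ be the class densities, and take $h\asymp(\log^4n/n)^{1/(2s+d)}$ with $1/h$ an integer. Project $\pi_zf_z$ on piecewise polynomials of degree less than $s$ over cubes of side $h$. Estimate the coefficients from the centres of the examples, weighted by $\omega_z$. These centres have a bounded density. By (5) and Bernstein's inequality, with probability $1-O(n^{-5})$ the uniform error is of order
$$
h^s+\Gamma\sqrt{\frac L{mh^d}}+\Big(\frac{\Gamma L}m+\beta\Big)h^{-d}=O(h^s).
$$

The examples also estimate, to within $2e(m)$ and for all $j\le\kappa$, the quantities
$$
\pi_z,\qquad \pi_z\int g_j\,dF_z,\qquad
\mathbb E[1_{Z_0=z}\,g_j(X_1)]=\pi_z\sum_yQ_{zy}\int g_j\,dF_y .
$$
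By linear independence, the $P$-th singular value of $(\int g_j\,dF_y)_{y\le P,\,j\le\kappa}$ is bounded below for large $\kappa$. Least squares therefore recovers $Q$ with error $O(\sqrt\kappa\,e(m))=O(h^s)$. All entries of $Q$ and all densities are bounded below, so the relative errors are also $O(h^s)$.

Compute $\widehat\tau$ by the forward and backward recursions on the window, using these estimates. By Birkhoff's theorem, a positive matrix contracts Hilbert's projective metric by a factor $\varrho<1$. Positive diagonal matrices preserve this metric. Each step therefore multiplies the distance between the estimated and true vectors by at most $\varrho$, and adds $O(h^s)$. The initial distance is bounded. Hence $\|\widehat\tau-\tau\|_1=O(h^s+\varrho^w)=O(h^s)$ uniformly, and (b) applies. ∎

## Appendix E: Proof of Theorem 4

We use Assouad's method, with perturbations that preserve the law of $\tau$. Implied constants do not depend on $n$.

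*The models.* Let $\varrho=1/100$ and $Q_{11}=Q_{22}=(1+\varrho)/2$. Equip $\mathcal X=[0,1]^d\times\{-1,1\}$ with the uniform probability. Write its points as $x=(y,y',\iota)$, where $y$ is the first coordinate and $\iota=\pm1$.

Cut $[0,1]^d$ into cubes $C_j$ of side $h\asymp n^{-1/(2s+d)}$. Let $\chi_j$ be rescaled copies of a smooth bump with values in $[0,1]$, supported inside $C_j$ and equal to $1$ on the concentric cube of side $h/2$. Put $D=\epsilon h^s$, where $\epsilon$ is a small constant. For a binary vector $\xi$, let $\delta_\xi=D\sum_j\xi_j\chi_j$.

Since $s\ge1$, we may assume $|\partial_1\delta_\xi|\le1/2$. Define $t_\xi(x)\in[0,1]$ as the solution of
$$y=t+\iota\,\delta_\xi(t,y').$$
This function is $2$-Lipschitz in $y$. Its Hölder norm is bounded, by the inverse function theorem. Under the uniform probability its law is uniform, because the Jacobians $1\pm\partial_1\delta_\xi$ average to $1$.

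Take the densities $f_1=1/2+t_\xi$ and $f_2=3/2-t_\xi$, and write $t_i=t_\xi(X_i)$. The joint law of $(Z_i,t_i)_i$ depends on neither $\xi$ nor $n$. So the law of $\tau$ does not either.

Let $\vartheta(t)=\log\frac{1/2+t}{3/2-t}$, so that $2\le\vartheta'\le8/3$. The posterior log-odds at position $i$ are
$$
H=\vartheta(t_i)+Y_i^-+Y_i^+,\qquad Y_i^\pm=\Psi\big(\vartheta(t_{i\pm1})+Y_{i\pm1}^\pm\big),
$$
where $\Psi(v)=2\operatorname{artanh}(\varrho\tanh(v/2))$. The function $\Psi$ is odd, $\varrho$-Lipschitz and bounded by $3\varrho$. For a finite sample, the recursions start from $Y_1^-=Y_n^+=0$.

Given the other observations, $t_i$ has a density between $1/2$ and $3/2$. Thus $H$ is bounded and has a bounded density that is positive on $[-1,1]$. The margin condition follows.

*The level.* For $t^\circ\in(0.6,0.7)$, put $v^\circ=\vartheta(t^\circ)$ and $\tau^\circ=(1+e^{-v^\circ})^{-1}$. Let $\alpha=\mathbb E[1-\tau^*\mid\tau^*\ge\tau^\circ]$. These levels are feasible and fill an interval. By Proposition 1, we can choose $t^\circ$ so that $\alpha$ is smooth.

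Let $\lambda=(1-\alpha-\tau^\circ)^{-1}$. The decision that applies the MAP rule on $\{\tau^*\ge\tau^\circ\}$ has $c=0$ and minimizes $r+\lambda c$. Hence
$$
\mathrm{MFNR}^*=\mathbb E\min\{1,\,1+\lambda(\tau^\circ-\tau^*)\}=\mathbb P(\tau^*<\tau^\circ)>0 .
$$
Let $\tau_i^*$ be the largest posterior probability at position $i$ given $X_1,\dots,X_n$. The minimum above is concave in $\tau$. By Jensen's inequality, any rule with $\mathrm{MFDR}\le\alpha$ therefore satisfies
$$
\mathrm{MFNR}-\mathrm{MFNR}^*\ge\frac\lambda n\sum_i\mathbb E\Big[\,|\tau_i^*-\tau^\circ|\ ;\ 1_{\psi_i\ne0}\ne1_{\tau_i^*\ge\tau^\circ}\Big]. \tag{12}
$$
The right side does not depend on the naming.

*Two neighbouring models.* Fix $1<i<n$ and a cube $C_j$ whose first coordinates are all within $\varrho/4$ of $t^\circ$. There are $\gtrsim h^{-d}$ such cubes. Let $\xi$ and $\xi'$ differ only at $j$, with $\xi_j=0$ and $\xi'_j=1$.

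Suppose that $X_i$ has $\iota=1$ and lies in the cube of side $h/4$ concentric with $C_j$. Passing from $\xi$ to $\xi'$ lowers $t_i$ by $D$, and changes every other $t_k$ by at most $D$. The recursions give $D\le H_\xi-H_{\xi'}\le3D$. Suppose also that
$$
H_\xi\in[v^\circ+D/3,\ v^\circ+2D/3]. \tag{13}
$$
Then, whether the rule classifies $i$ or abstains, the integrand in (12) is $\gtrsim D$ in one of the two models.

Now fix all observations except $X_{i-1},X_i,X_{i+1}$. Take $X_i$ as above and $|t_{i-1}-1/2|\le1/100$. Then
$$|\vartheta(t_i)-v^\circ|+|Y_i^-|\le0.75\varrho .$$
As the first coordinate of $X_{i+1}$ runs through $[0,1]$, the term $Y_i^+$ is a Lipschitz function of it. It covers $[-0.97\varrho,0.97\varrho]$, because $\Psi(\log3)\ge\varrho$. So the triples $(X_{i-1},X_i,X_{i+1})$ that meet these conditions and (13) have measure $\gtrsim h^dD$.

In both models, the joint density of the data is at least $1/8$ times the density of the data with these three observations removed. Even if all $2n$ labels are revealed, the Kullback–Leibler divergence between the two models is at most $4nD^2h^d$. For small $\epsilon$ this is at most $1/2$. By Pinsker's inequality, the minimum of the two reduced densities then has integral at least $1/2$.

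Restrict the $i$-th expectation in (12) to $X_i\in C_j\times\{1\}$. We have shown that its sum over the two models is $\gtrsim h^dD^2$. Sum over $j$, and average over $i$ and $\xi$. The average excess MFNR is $\gtrsim D^2\asymp n^{-2s/(2s+d)}$, so at least one model attains this bound. ∎
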